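# The Minimax Risk of Local Conditional Estimation under Wasserstein Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a regression function can be estimated at a given covariate value when an adversary moves the training covariates and responses within a type-$p$ Wasserstein budget. One formula gives the minimax risk up to constants, for every order $p\in[1,\infty]$, smoothness, dimension, sample size, budget and log-concave noise law. The constants do not depend on the noise law. The risk can be polynomially larger than the clean risk plus the infinite-sample risk, and all linear smoothers can be polynomially suboptimal. For Gaussian noise, $p=\infty$ and smoothness at most one, we also find the exact asymptotic constant when contamination dominates. It is attained by the distributionally robust estimator of Nguyen, Zhang, Blanchet, Delage and Ye, with a loss that ignores all but the extreme residuals. For symmetric noise, adaptation to the noise law and the budget costs at most logarithmic factors.

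## 1 Introduction

Let a response $Y\in\mathbb R$ and a covariate $X\in\mathbb R^d$ satisfy
$$Y=f(X)+\varepsilon, \tag{1}$$
with $\varepsilon$ independent of $X$. Depending on how $\varepsilon$ is centered, $f(x_0)$ is the conditional mean or a conditional quantile of $Y$ at $x_0$. We wish to estimate it from $N$ observations, all of which may have been displaced.

For such local problems, Nguyen et al. [1] proposed to solve
$$\min_\beta\ \sup_{\mathbb Q\in\mathbb B_\rho^\infty,\ \mathbb Q(X\in\mathcal N_\gamma(x_0))>0}\ \mathbb E_{\mathbb Q}\big[\ell(Y,\beta)\mid X\in\mathcal N_\gamma(x_0)\big]. \tag{2}$$
Here $\mathbb B_\rho^\infty$ is the type-$\infty$ Wasserstein ball of radius $\rho$ around the empirical measure, and $\mathcal N_\gamma(x_0)$ is the ball of radius $\gamma$ around $x_0$. They showed how to solve (2) efficiently. The statistical questions behind their proposal were left open. What accuracy is possible under such contamination? Do nearest neighbors and kernel smoothers fall short of it? Can (2) attain it?

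An adversary who sees the responses can do more than blur the covariates: it can push large responses into the neighborhood and pull small ones out. Displacements of size $\rho$ then act as a selection bias of strength $\rho/\gamma$. A change in $f$ stays visible only at response values where it changes the likelihood by more than this bias. The answers therefore depend on the tails of the noise, and on how far into them $N$ observations reach.

**Contributions.**

1. We give the minimax risk for every log-concave noise law and every Wasserstein order (Theorem 2.3). For Gaussian noise, $p=\infty$ and smoothness $s$, it is of order
$$N^{-\frac s{2s+d}}+\Bigg(\frac{\rho}{\sqrt{\log\big(e+N\rho^{(2s+d)/(s+1)}\big)}}\Bigg)^{\frac s{s+1}}+\rho^{\min\{s,1\}}. \tag{3}$$
2. We show that every estimator that is linear in the responses can miss the minimax rate. The loss is an unbounded factor for Gaussian noise and a polynomial factor for uniform noise (Proposition 2.5).
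3. We find the exact constant in front of the middle term of (3) for $s\le1$, and show that (2) attains it with a suitable loss (Theorem 3.1). We also give a nearly optimal estimator for an unknown symmetric noise law and unknown $\rho$ (Theorem 3.2).

**Related work.** The closest work is by Chao and Dobriban [2], whose contamination model we use. They treat location estimation, linear regression and pointwise density estimation. For the last they obtain the rate $N^{-s/(2s+d)}+\rho^{s/(s+1+d/p)}$. In all three problems classical estimators are optimal or nearly so. For conditional estimation, that rate is one case of our formula, and classical estimators can fail in the other cases.

Parametric problems under Wasserstein contamination are also studied in [3, 4]. Projection estimators and the population modulus of continuity go back to [5]. Blanchet et al. [6] prove a square-root stability bound for Lipschitz conditional laws. Other minimax results for adversarial regression concern perturbed test inputs [7] or the replacement of a fraction of the sample [8, 9].

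Several ideas come from neighboring problems. That Gaussian tails yield a square-root-logarithmic gain under bounded selection bias is known for parametric missing-data models [10, 11]. Faster clean rates for noise with an endpoint are also known; see [12] and its references. Wang and Gao [13] describe the Hellinger distance between shifts of a symmetric log-concave law through quantile gaps, and the case $\rho=0$ of our formula is closely related. The balance test in Section 3 adapts that of Compton and Valiant [14]. The sharp lower bound uses Moser's flow [15], and transport flows are also used in [2].

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\mathcal N_r(z)$ for a closed ball, and $\wedge,\vee$ for minimum and maximum. We set $z/0=\infty$ for $z>0$, $z^\infty=0$ for $z<1$, and $z^\infty=\infty$ for $z\ge1$. Positive constants $c,C$ depend only on the parameters $s,d,L,p,\bar\mu,\alpha$ below, unless stated otherwise.

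## 2 Local Conditional Estimate under Type-$p$ Wasserstein Contamination

Take $x_0=0$. The clean pairs $(X_i,Y_i)$, $i\le N$, are i.i.d. from (1). The covariate has an unknown density on $[-1,1]^d$ with values in $[2^{-d}/\bar\mu,\,2^{-d}\bar\mu]$, where $\bar\mu\ge1$. The noise has a log-concave density $g$ with distribution function $G$.

Fix $s,L>0$ and put $k=\lceil s\rceil-1$. The function $f$ belongs to the class $\mathcal F$ of functions whose partial derivatives of orders $0,\dots,k$ are bounded by $L$, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant $L$. Let $\mathcal Q$ be the set of polynomials of degree at most $k$ with coefficients in $[-L,L]$. The Taylor polynomial $q_f\in\mathcal Q$ satisfies $|f(x)-q_f(x)|\le L_1|x|^s$, where $L_1=L_1(s,d,L)$.

**Definition 2.1 (Contamination and risk).** Data $(\hat x_i,\hat y_i)_{i\le N}$ are a *$\rho$-contamination* if the displacements $D_i=|\hat x_i-X_i|+|\hat y_i-Y_i|$ satisfy
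$$\mathbb E\Big[\frac1N\sum_i D_i^p\Big]\le\rho^p\quad(p<\infty),\qquad\qquad\max_iD_i\le\rho\ \text{ a.s.}\quad(p=\infty).$$
Fix $\alpha\in(0,1/2)$. The *risk* of an estimator $\hat\beta$ is the least $r$ such that $\mathbb P(|\hat\beta-f(0)|>r)\le\alpha$ for all $f\in\mathcal F$, all covariate densities as above and all $\rho$-contaminations. The infimum of the risk over all estimators is denoted by $R(N,\rho)$.

The displacements may depend on the whole clean sample. Our lower bounds use only i.i.d. draws from a law within Wasserstein distance $\rho$ of the clean law, so the results hold for that weaker adversary as well.

**Definition 2.2 (Critical bandwidth).** Let $J$ be the interior of the support of $g$. Define the two-sided Mills ratio by
$$w(y)=\frac{G(y)\wedge(1-G(y))}{g(y)}\quad\text{on }J,\qquad w=0\quad\text{off }J,$$
and put $W=w(\varepsilon)$. For $h\in(0,1]$ and $v\ge0$, let
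$$A_h(v)=1\wedge\frac{h^s}{v},\qquad B_h(v)=h^s\wedge hA_h(v),$$
$$\Gamma_h(v)=\min\Big\{NA_h(v)^2,\ \Big(\frac{B_h(v\vee u_h)}{\rho}\Big)^p\Big\},\qquad\Phi(h)=h^d\,\mathbb E\,\Gamma_h(W).$$
Here $u_h=0$ if $p>1$, and $u_h=(N\rho h^{s-1})\wedge\max w$ if $p=1$. Set $h_\Lambda=\inf\{h\in(0,1]:\Phi(h)\ge\Lambda\}$, with $\inf\emptyset=1$.

**Theorem 2.3 (Minimax risk).** For every $p\in[1,\infty]$, $N\ge1$, $\rho\ge0$ and log-concave $g$,
$$c\,h_1^s\le R(N,\rho)\le C\,h_1^s .$$
The constants do not depend on $g$, $N$ or $\rho$.

To read the formula, add to $f$ a bump of width $h$ and height $h^s$. At responses with Mills ratio $v$, the likelihood changes by a relative amount of order at most $A_h(v)$. The adversary can hide this change by moving responses by $h^s$ or covariates by $hA_h(v)$. Otherwise it concedes a squared Hellinger distance of order at most $A_h(v)^2$. The function $\Gamma_h$ records the cheapest of these three options.

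The optimal estimator uses $g$ and $\rho$. It returns $q(0)$ for a polynomial $q$ that passes a fixed number of sign tests on kernel averages of a monotone function of the residuals. Appendix A.1 gives the construction.

**Corollary 2.4 (Explicit rates).** Let $\rho\le1$, and allow constants to depend on $g$.

(i) For Gaussian noise and $p=\infty$, $R(N,\rho)$ has the order (3).

(ii) If $1/W\in L^{p\vee2}$, then $R(N,\rho)\asymp N^{-\frac s{2s+d}}+\rho^{\frac s{s+1+d/p}}$. This covers Laplace and logistic noise for all $p$, and Gaussian noise for $p<\infty$.

(iii) For uniform noise and $p>1$,
$$R(N,\rho)\asymp N^{-\frac s{s+d}}+\begin{cases}\rho^{\frac s{1+(s+d)/p}},&s\le1,\\[3pt]\rho^{\frac s{s+(d+1)/p}}+\big(\rho N^{-1/p}\big)^{\frac s{s+2(s+d)/p}},&s>1.\end{cases}$$

Call an estimator *linear* if it has the form $\lambda_0+\sum_i\lambda_i\hat y_i$, with coefficients that depend on the data only through the observed covariates. Examples are $k$-NN, Nadaraya–Watson, local polynomial and kernel ridge estimators whose tuning does not use the responses.

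**Proposition 2.5 (Linear estimators).** For $\rho\le1$, every linear estimator has risk at least $c_g\,\rho^{s/(s+1+d/p)}$, where $c_g>0$ may also depend on $g$.

**Example 2.6.** Let $s=d=1$, $p=\infty$ and $\rho=N^{-1/2}$.

- With uniform noise, the minimax risk has order $N^{-1/2}$, while linear estimators cannot improve on $N^{-1/4}$.
- With Gaussian noise, the minimax risk has order $(N\log N)^{-1/4}$. The clean risk has order $N^{-1/3}$, and the risk with unlimited data at the same $\rho$ has order $N^{-1/2}$. Their sum underestimates the true risk by a polynomial factor.

## 3 Sharp and Adaptive Guarantees

We now return to problem (2). Protection against outliers usually calls for a loss that discounts large residuals. Under type-$\infty$ contamination it is optimal to discard the small ones, using Vapnik's insensitive loss [16] with a growing threshold.

**Theorem 3.1 (Exact constant).** Let $p=\infty$, $s\le1$, $\bar\mu=1$ and $\varepsilon\sim N(0,\sigma^2)$. Put $N_\rho=N\rho^{(2s+d)/(s+1)}$ and $T=\sqrt{2\log N_\rho}$. Let $\rho$ vary with $N$ so that $N_\rho\to\infty$ and $\rho^sT\to0$. Then
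$$R(N,\rho)=(1+o(1))\,\Delta,\qquad\Delta=d\Big(1+\frac1s\Big)\Big(\frac{sL}{d+s}\Big)^{\frac1{s+1}}\Big(\frac{\sigma\rho}T\Big)^{\frac s{s+1}}.$$
For every $\xi\in(0,1)$ and all large $N$, any solution of (2) with
$$\gamma=\Big(\frac{(d+s)\sigma\rho}{sLT}\Big)^{\frac1{s+1}},\qquad\ell(y,\beta)=\big(|y-\beta|-(1-\xi)\sigma T\big)_+$$
has risk at most $(1-\xi)^{-2}\Delta$.

Letting $\xi\to0$ slowly makes (2) exactly asymptotically minimax. In particular, no smooth kernel improves on its hard neighborhood to first order.

Next we remove the knowledge of $g$ and $\rho$. Put $\lambda=\log(4(N+1)^{d+2}/\alpha)$. For a closed ball $O$, let $\beta_O=L_1\max_{x\in O}|x|^s$. Call a data set $(x_i,y_i)_{i\le N}$ *balanced around* $q\in\mathcal Q$ if $\sqrt{n_1}\le\sqrt{n_2}+\sqrt{2\lambda}$ for all $O$, all $b\in\mathbb R$ and both signs, where
$$n_1=\#\{i:x_i\in\operatorname{int}O,\ \pm(y_i-q(x_i))>b+\beta_O\},$$
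$$n_2=\#\{i:x_i\in O,\ \mp(y_i-q(x_i))\ge b-\beta_O\}.$$
The balanced pairs (data set, $q$) form a nonempty closed set. Choose one that minimizes the $\ell_p$ norm of the displacements from the observed data, and let $\hat q$ be its polynomial.

**Theorem 3.2 (Adaptation).** For every symmetric log-concave $g$ and every $\rho\ge0$, the estimator $\hat q(0)$ has risk at most $Ch_\Lambda^s$, where $\Lambda=\log^2(eN)$.

By (5) below, this is at most $C\Lambda^{s/d}R(N,\rho)$. For $p=\infty$ it is the minimax rate with $N/\Lambda$ in place of $N$. Hence (3) is attained without loss when $\rho\ge N^{-\theta}$ for a fixed $\theta<(s+1)/(2s+d)$. We make no claim that this projection can be computed efficiently.

## A Proofs

### A.1 Proofs of Section 2

We begin with properties of the Mills ratio. On $J$, put $w_+=(1-G)/g$ and $w_-=G/g$, so that $w=w_+\wedge w_-$. Since $G$ and $1-G$ are log-concave, $w_+$ is nonincreasing and $w_-$ is nondecreasing. Thus $w$ is unimodal, with a maximum at the median.

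**Lemma A.1 (Mills ratio).** The function $w$ is $2$-Lipschitz on $\mathbb R$. If $z\in J$ and $|y-z|\le w(z)/4$, then
$$|\log g(y)-\log g(z)|\le 2|y-z|/w(z). \tag{4}$$

*Proof.* If $(\log g)'(y)=-\theta<0$, then $g(z)\le g(y)e^{-\theta(z-y)}$, so $w_+(y)\le1/\theta$. The case of a positive derivative is symmetric. Hence $|(\log g)'|\le1/w$ a.e. on $J$, and $w'=\pm1-w(\log g)'$ has modulus at most $2$.

At a finite endpoint of $J$, the function $1/w=|(\log(G\wedge(1-G)))'|$ is not integrable. The limit of $w$ there is therefore $0$, which proves the first claim. Finally, $w\ge w(z)/2$ between $y$ and $z$, which gives (4). ∎

Write $\Gamma_{h,\rho}$ to display the budget. It is nonincreasing in $\rho$. For $M\ge1$ with $Mh\le1$,
$$\Gamma_{Mh,\,M^{s\wedge1}\rho}\ge\Gamma_{h,\rho},\qquad\text{and hence}\qquad\Phi(Mh)\ge M^d\Phi(h). \tag{5}$$
Indeed, $A_{Mh}\ge A_h$ and $B_{Mh}\ge M^{s\wedge1}B_h$. For $p=1$, use also
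$$\frac{B_h(u_h)}\rho=\frac{h^s\wedge h}\rho\wedge\Big(\frac{h^2}{N\rho^2}\vee\frac{h^{1+s}}{\rho\max w}\Big).$$

From now on $\delta=h^s$, and we drop the subscript $h$. The function $\Gamma$ is nonincreasing, left-continuous and constant on $[0,\delta]$, and it vanishes at infinity. Fix $a\in(0,1]$ with $L_1a^s\le1/2$.

**Lemma A.2 (Test points).** There are $\kappa>0$ and finitely many points $z_j$, with $\mathcal N_{2\kappa}(z_j)\subset\mathcal N_a(0)$, such that the following holds. For each polynomial $P$ of degree at most $k$, either $P$ or $-P$ is at least $|P(0)|/2$ throughout some $\mathcal N_\kappa(z_j)$.

*Proof.* Let $m$ be the maximum of $|P|$ on $\mathcal N_{a/2}(0)$. By equivalence of norms, $|\nabla P|\le C_1m$ on $\mathcal N_a(0)$. Take $\kappa=(a/4)\wedge(4C_1)^{-1}$ and a $\kappa$-net of $\mathcal N_{a/2}(0)$. The net point closest to a maximizer has the required property. ∎

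Let $U=\mathcal N_{ah}(0)$ and $K_j(x)=(1-|x-hz_j|/(\kappa h))_+$. For $v\ge\delta$, define
$$b_v=\inf\{y\in J:w_+(y)\le v\},\qquad t_v=\mathbb P(\varepsilon>b_v),\qquad r_v(y)=1\wedge\frac{(y-b_v)_+}v.$$
If the set is empty, take $b_v=\infty$ and $r_v=0$. Note that $t_v=\mathbb P(w_+(\varepsilon)\le v)$.

The hazard rate of $\varepsilon$ is at most $1/v$ to the left of $b_v$ and at least $1/v$ to the right. In particular, $\mathbb P(b_v<\varepsilon\le b_v+v/2)\ge t_v/3$. On that event $r_v(\varepsilon+\delta)-r_v(\varepsilon)\ge\delta/(2v)$. Therefore
$$\mathbb P(\varepsilon>b_v-\delta)\le e\,t_v,\qquad\frac v\delta\,\mathbb E[r_v(\varepsilon+\delta)-r_v(\varepsilon)]\ge\frac{t_v}6. \tag{6}$$

Our tests are mixtures of the ramps $r_v$. Call a measure $\nu$ on $[\delta,\infty)$ *$\rho'$-admissible* if, for all $v\ge\delta$ and $z>0$,
$$\nu[v,\infty)\le\frac{N\delta^2}{v^2},\qquad z\int_{B(v)<z}\frac{\nu(dv)}{B(v)}\le C_p\Big(\frac z{\rho'}\Big)^p. \tag{7}$$
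Here $C_p=p/(p-1)$ for $1<p<\infty$, and $C_p=3$ for $p=1$. For $p=\infty$, the second condition is replaced by $\nu\{B<\rho'\}=0$.

Given centerings $0\le m_v\le\mathbb Er_v(\varepsilon+\delta)$, put
$$\psi(y)=\int\frac v\delta\,(r_v(y)-m_v)\,\nu(dv),\qquad Z_j(q)=\frac1N\sum_iK_j(\hat x_i)\,\psi(\hat y_i-q(\hat x_i)),$$
$$S=h^d\int t_v\,\nu(dv),\qquad e_j^0=\mathbb E[K_j(X)\psi(\varepsilon)],\qquad e_j^1=\mathbb E[K_j(X)\psi(\varepsilon+\delta)].$$

**Lemma A.3 (Stability of the tests).** There are constants $c_1,\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, let $\nu$ be $(\rho/\eta)$-admissible, and let $q^*\in\mathcal Q$ satisfy $|f-q^*|\le\delta$ on $U$. Then $e_j^1-e_j^0\ge c_1S$, and every $\rho$-contamination satisfies
$$\mathbb E\big(Z_j(q^*+\delta)-e_j^0\big)_++\mathbb E\big(e_j^1-Z_j(q^*-2\delta)\big)_+\le C(\eta S+\sqrt S+1).$$

*Proof.* The first claim follows from (6) and $\mathbb EK_j(X)\ge ch^d$.

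*Sampling error.* By (7) and integration by parts, $\int_{[u,\infty)}(v/\delta)\,\nu(dv)\le2N\delta/u$. Let $\psi_0$ be $\psi$ with all $m_v=0$. Using $r_ur_v\le r_u$ and (6),
$$\mathbb E\psi_0(\varepsilon+\delta)^2\le2\iint_{u\le v}\frac{uv}{\delta^2}\,e\,t_u\,\nu(dv)\,\nu(du)\le4eNSh^{-d}.$$
The second moments of $\psi(\varepsilon)$ and $\psi(\varepsilon+\delta)$ are at most twice this. So the clean averages of $K_j(X_i)\psi(\varepsilon_i)$ and $K_j(X_i)\psi(\varepsilon_i+\delta)$ have variance at most $CS$.

*Displacement error.* For one observation with displacement $D$, consider
$$K_j(\hat x)\big(r_v(\hat y-q^*(\hat x)-\delta)-m_v\big)-K_j(X)\big(r_v(\varepsilon)-m_v\big),$$
$$K_j(X)\big(r_v(\varepsilon+\delta)-m_v\big)-K_j(\hat x)\big(r_v(\hat y-q^*(\hat x)+2\delta)-m_v\big).$$
If $D\ge\kappa h$, both are at most $2\le2D/(\kappa h)$. If $D<\kappa h$, both vanish unless $X,\hat x\in U$. In that case $|\hat y-q^*(\hat x)-\varepsilon|\le\delta+C_0D$, because $q^*$ is Lipschitz on $U$. Both expressions are then at most
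$$CD\Big(\frac1v+\frac1h\Big)\Big(\mathbf 1\{\varepsilon>b_v-(\delta\vee C_0D)\}+m_v\Big).$$

Multiply by $v/\delta$, note that $(v/\delta)(1/v+1/h)\le2/B(v)$, and split the integral over $v$ in two. Take $\eta_0<\kappa\wedge C_0^{-1}$.

- Where $D\le\eta B(v)$, we have $D<\kappa h$ and $C_0D\le\delta$. The contribution is at most $C\eta\,\mathbf 1\{X\in U\}\int(\mathbf 1\{\varepsilon>b_v-\delta\}+m_v)\,\nu(dv)$. By (6), its mean is at most $C\eta S$.
- The remaining contribution is at most $CD\int_{B(v)<D/\eta}\nu(dv)/B(v)$. It is zero if $p=\infty$ or $\rho=0$. Otherwise (7) bounds it by $C(D/\rho)^p$, whose average over the sample has mean at most $C$.

Adding the three errors proves the lemma. ∎

**Proof of Theorem 2.3, upper bound.** Let $M$ be a large constant and $h=2Mh_1$. If $h>1$, the estimator $0$ suffices. Otherwise put $\eta=M^{-(s\wedge1)}$ and $\rho'=\rho/\eta$, and compute $\Gamma$ and $u=u_h$ with budget $\rho'$. By (5), $h^d\mathbb E\Gamma(W)\ge M^d$.

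We have $\Gamma(W)\le\Gamma(w_+(\varepsilon))+\Gamma(w_-(\varepsilon))$. After changing the sign of the responses if necessary, we may assume $h^d\mathbb E\Gamma(w_+(\varepsilon))\ge M^d/2$.

We claim that some $\rho'$-admissible $\nu$ has $S\ge M^d/2$. Except in the last case below, take $\nu[v,\infty)=\Gamma(v)$ for $v\ge\delta$. Then $S=h^d\mathbb E\Gamma(w_+(\varepsilon))$, and the first condition in (7) holds. The second is immediate if $p=\infty$ or $\rho=0$. Three cases remain.

- *$1<p<\infty$.* Here $\nu\{B\le z\}\le(z/\rho')^p$ for all $z$. Integration by parts gives (7).
- *$p=1$ and $u=N\rho'\delta/h$.* The total mass of $\nu$ is at most $(\delta/\rho')\wedge(h\delta/(u\rho'))$. Hence $\int v\,\nu(dv)\le h\delta/\rho'+N\delta^2/u=2h\delta/\rho'$. Since $1/B(v)\le1/\delta+v/(h\delta)$, we get $\int d\nu/B\le3/\rho'$.
- *$p=1$ and $u=\max w<N\rho'\delta/h$.* Now $\Gamma$ is constant on $[0,v]$ for $v=u\vee\delta$, and $t_v\ge1/2$. Take a point mass of size $\Gamma(v)$ at $v$.

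For later use, a point mass of size $\Gamma(v)$ at any $v\ge\delta$ is admissible for every $p$, because $\Gamma(v)\le(N\delta^2/v^2)\wedge(B(v)/\rho')^p$.

Choose $m_v=\frac12\mathbb E[r_v(\varepsilon)+r_v(\varepsilon+\delta)]$, so that $e_j^1=-e_j^0\ge c_1S/2$. Fix a finite subset of $\mathcal Q$ that is $\delta/2$-dense in the supremum norm on the cube. The estimator returns $q(0)$ for the first member $q$ satisfying
$$Z_j(q+\delta)\le0\le Z_j(q-2\delta)\qquad\text{for all }j, \tag{8}$$
and returns $0$ if there is none.

Some member $q^*$ satisfies $|f-q^*|\le\delta$ on $U$. For $M$ large, Lemma A.3 and Markov's inequality show that, with probability at least $1-\alpha$, this $q^*$ satisfies all inequalities in (8) strictly. Work on that event.

The function $\psi$ is nondecreasing. If $q\ge q^*+3\delta$ on the support of $K_j$, then $Z_j(q-2\delta)\le Z_j(q^*+\delta)<0$. If $q\le q^*-3\delta$ there, then $Z_j(q+\delta)\ge Z_j(q^*-2\delta)>0$. Both contradict (8). By Lemma A.2, every solution of (8) has $|q(0)-q^*(0)|\le6\delta$. The risk is therefore at most $7\delta\le Ch_1^s$. ∎

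**Proof of Theorem 2.3, lower bound.** Let $X$ be uniform and $h=h_1/2$, so that $\Phi(h)<1$. Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ supported in $(-1,1)^d$ with $\varphi(0)=1$. Let $\mathbf e_1$ be the first coordinate vector. For a small constant $\zeta\le1/16$, put
$$m=c_0(\zeta h)^s,\qquad f_0(x)=m\,\varphi\big(x/(\zeta h)\big),\qquad f_1(x)=f_0(x-2\zeta h\mathbf e_1),$$
where $c_0\le1$ ensures $f_0,f_1\in\mathcal F$. We require $m\le\delta/16$.

Both functions vanish outside the box $Q=[-\zeta h,3\zeta h]\times[-\zeta h,\zeta h]^{d-1}$, which has probability $2\zeta^dh^d$. On each segment that crosses $Q$ in direction $\mathbf e_1$, they have the same distribution of values.

We construct an i.i.d. contamination of each model such that the two observed densities $p_0,p_1$ satisfy $N\int(\sqrt{p_0}-\sqrt{p_1})^2\le C\zeta^d$. For small $\zeta$, the two samples are then at total variation distance less than $1-2\alpha$. This gives $R(N,\rho)\ge m/2\ge ch_1^s$.

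If $p=\infty$ and $\delta<\rho$, subtracting $f_j(X)$ from the response makes the laws identical, so we exclude this case. In Steps 1–3 we assume $B(u_h)=B(0)$, which always holds for $p>1$. Then
$$\Gamma=\Gamma^\circ\wedge(\delta/\rho)^p,\qquad\text{where }\ \Gamma^\circ=NA^2\wedge(hA/\rho)^p.$$
If $\Gamma^\circ(0)\le(\delta/\rho)^p$, put $v_0=0$. Otherwise $p<\infty$, and we choose $v_0>\delta$ with $\Gamma^\circ(v_0)=(\delta/\rho)^p$. With $\bar w=w\vee v_0$ and $\bar A=A(\bar w)$, we have $\Gamma(w)=\Gamma^\circ(\bar w)$.

*Step 1: move the responses.* Replace $f_j(X)+\varepsilon$ by $\hat y=T_\theta(\varepsilon)$, where $\theta=f_j(X)\in[0,m]$ and
$$T_\theta(z)=z+\theta\,w(z)/\bar w(z)\qquad(z\in J).$$
The displacement is at most $m\mathbf 1\{X\in Q,\,W<v_0\}$. Let $g_\theta$ be the density of $T_\theta(\varepsilon)$. We claim that, for small $\zeta$,
$$|g_\theta-g|\le\tfrac12\bar A\,g\quad\text{a.e. on }\{\bar w>\delta/2\}. \tag{9}$$

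If $v_0=0$, then $g_\theta=g(\cdot-\theta)$, and (4) gives $|\log(g_\theta/g)|\le4(m/\delta)\bar A$ on this set. If $v_0>\delta$, Lemma A.1 shows that $T_\theta$ is an increasing bi-Lipschitz bijection of $J$. For $y=T_\theta(z)$, it also gives
$$|T_\theta'(z)-1|\le\frac{2m}{\bar w(z)},\qquad\Big|\log\frac{g(y)}{g(z)}\Big|\le\frac{2m}{\bar w(z)},\qquad\bar w(y)\le2\bar w(z).$$
Since $g_\theta(y)=g(z)/T_\theta'(z)$, we obtain $|\log(g_\theta/g)|\le C(m/\delta)\bar A$ on $J$. Both densities vanish off $J$. As $m/\delta\le\zeta^s$, (9) follows in both cases.

The set $\{\bar w\le\delta/2\}$ is empty unless $v_0=0$. In that case its $g_\theta$-mass is at most $\mathbb P(W\le\delta)$, by Lemma A.1. Because $\Gamma$ is constant on $[0,\delta]$, this and (9) yield
$$\int\Gamma(w(y))\,g_\theta(y)\,dy\le3\,\mathbb E\Gamma(W). \tag{10}$$

*Step 2: move the covariates.* Let $\mathcal S=\{y:(h\bar A(y)/\rho)^p<N\bar A(y)^2\}$. Given $X\in Q$, the value $\hat y\in\mathcal S$ and the last $d-1$ coordinates of $X$, apply to the first coordinate the monotone map that makes its conditional law uniform on $[-\zeta h,3\zeta h]$.

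The displacement is at most $4\zeta h$ times the Kolmogorov distance between the conditional and uniform laws. That distance is at most $2\bar A(\hat y)$. This follows from (9) where $\bar w>\delta/2$, and is trivial elsewhere since $\bar A=1$. Consequently
$$D\le\tfrac12\mathbf 1\{X\in Q\}\big(\delta\,\mathbf 1\{W<v_0\}+h\bar A(\hat y)\,\mathbf 1\{\hat y\in\mathcal S\}\big).$$
If $p=\infty$ or $\rho=0$, this is at most $\rho$. Otherwise convexity and (10) give
$$\mathbb E(D/\rho)^p\le\mathbb E\big[\mathbf 1\{X\in Q\}\big(\Gamma(W)+\Gamma(w(\hat y))\big)\big]\le8\zeta^d\Phi(h)\le1.$$

*Step 3: compare the laws.* On $Q\times\mathcal S$, the density $p_j$ is the average of $2^{-d}g_{f_j(x)}(y)$ over the first coordinate. This average does not depend on $j$. The densities also agree when $x\notin Q$.

For all $\theta,\theta'\in[0,m]$,
$$(\sqrt{g_\theta}-\sqrt{g_{\theta'}})^2\le\bar A^2(g_\theta+g_{\theta'}).$$
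Again this follows from (9) where $\bar w>\delta/2$, and is trivial elsewhere. Off $\mathcal S$ we have $N\bar A^2=\Gamma(w)$. Hence (10) gives $N\int(\sqrt{p_0}-\sqrt{p_1})^2\le12\zeta^d\Phi(h)$, as required.

*Step 4: the remaining case.* Let $p=1$ and $B(u)<B(0)$, where $u=u_h$. Then $u>\delta$, and $B(v)=h\delta/v$ for $v\ge u$. Use the same construction with $v_0=0$ and $\mathcal S=\{w\le u\}$. Inequalities (9) and (10) still hold. If $\mathcal S\ne\mathbb R$, then $u=N\rho\delta/h$, so $NA(w)^2=\Gamma(w)$ off $\mathcal S$. Step 3 therefore applies, and only the budget needs checking.

Let $y\in J$ lie at or above the median, with $w(y)\le2u$. Since $u\le\max w$, some $y'$ between the median and $y$ has $w(y')\in[u,2u]$. As $g/G$ is nonincreasing,
$$g(y)\le2g(y')=\frac{2(1-G(y'))}{w(y')}\le\frac{2\,\mathbb P(W\le2u)}u.$$
The same bound holds below the median. By unimodality, the total variation of $g$ on $\{w\le2u\}$ is at most $8\mathbb P(W\le2u)/u$. This set contains the $m$-neighborhood of $\mathcal S$, so
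$$\int_{\mathcal S}|g_\theta-g_{\theta'}|\le8m\,\mathbb P(W\le2u)/u.$$
Bounding the Kolmogorov distance in Step 2 by the $L^1$ distance gives $\mathbb ED\le C\zeta^dh^d(h\delta/u)\,\mathbb P(W\le2u)$. Finally, $u\le N\rho\delta/h$ implies $\Gamma(2u)\ge h\delta/(4u\rho)$. Hence $\mathbb ED\le C\zeta^d\rho\,\Phi(h)\le\rho$ for small $\zeta$. ∎

**Proof of Corollary 2.4.** (i) Here $1/W\asymp1+|\varepsilon|$, and $\Phi(h)=0$ if $h\wedge h^s<\rho$. Otherwise put $z=\rho/h^{1+s}$. Then $\Phi(h)=Nh^d\,\mathbb E[A(W)^2;\,1/W\ge z]$, so
$$cNh^{2s+d}e^{-Cz^2}\le\Phi(h)\le CNh^{2s+d}e^{-cz^2}.$$
For $\rho>0$ we have $Nh^{2s+d}=N_\rho z^{-(2s+d)/(s+1)}$, with $N_\rho$ as in Theorem 3.1. Thus $\Phi(h)\ge1$ requires $Nh^{2s+d}\gtrsim1$ and $z\lesssim\sqrt{\log(e+N_\rho)}$. With suitable constants these conditions also suffice, as one sees by treating $z\le1$ and $z>1$ separately. This gives (3).

(ii) Since $W\le\max w$, we have $c\delta\le A(W)\le\delta/W$ and $ch\delta\le B(W\vee u_h)\le h\delta/W$. So $\Phi(h)$ lies between $h^d\min\{cN\delta^2,(ch\delta/\rho)^p\}$ and the same expression with $C$ in place of $c$. Solving for $h$ gives the claim.

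(iii) Take $\varepsilon$ uniform on $[-1,1]$; another interval changes only the constants. Then $\mathbb E\Gamma(W)=\int_0^1\Gamma(v)\,dv$.

If $s\le1$, then $B=hA$ and $\Gamma\le\Gamma(0)A^{p\wedge2}$. The integral has order $\delta\,\Gamma(0)=\delta\min\{N,(h/\rho)^p\}$.

If $s>1$, put $P=(\delta/\rho)^p$, so that $\Gamma(v)=NA(v)^2\wedge P(1\wedge h/v)^p$ for $p<\infty$. The integral has order $\min\{N\delta,\ hP,\ \delta\sqrt{NP}\}$. For the upper bound, integrate each of $NA^2$, $P(1\wedge h/v)^p$ and $(N\delta^2/v^2)\wedge P$. For the lower bound, evaluate $v\Gamma(v)$ at the point of $[\delta,h]$ closest to $\delta\sqrt{N/P}$. For $p=\infty$ the order is $N\delta\mathbf 1\{\delta\ge\rho\}$. Solving $\Phi(h)\ge1$ gives the stated terms. ∎

**Proof of Proposition 2.5.** Constants may depend on $g$. Take $f_0,f_1,Q$ as in the lower bound, now with $h=c\rho^{1/(s+1+d/p)}$, and let $f=(f_0-f_1)/2$. With $y_0$ the median of $\varepsilon$, put $\chi(y)=\operatorname{sign}(y-y_0)/\mathbb E|\varepsilon-y_0|$. Then $\mathbb E\chi(\varepsilon)=0$ and $\mathbb E[\varepsilon\chi(\varepsilon)]=1$. For small $c$ we also have $|f(x)\chi(y)|\le1/2$.

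In the first scenario the regression function is $0$ and $X$ is uniform. Since $f$ integrates to zero along every line parallel to $\mathbf e_1$, a monotone rearrangement of the first coordinate within $Q$ produces the density $2^{-d}g(y)(1+f(x)\chi(y))$. The displacement is at most $Ch^{s+1}\mathbf 1\{X\in Q\}$, so this is a $\rho$-contamination for small $c$. In the second scenario the regression function is $f$, $X$ is uniform and nothing is moved.

In both scenarios the observed covariates are i.i.d. uniform. Given them, the responses are independent, with means $\mathbb E\varepsilon+f(\hat x_i)$ and variances at most $\frac32\operatorname{Var}\varepsilon$.

Suppose a linear estimator has risk $r$. For some value of the covariates, both conditional success probabilities are at least $1-2\alpha$. Fix that value. In the second scenario the estimator is constant or has a log-concave density. Such a density is bounded by the reciprocal of its standard deviation, so $\operatorname{Var}(\varepsilon)\sum_{i\ge1}\lambda_i^2\le Cr^2$. By Chebyshev's inequality, the common conditional mean of the estimator is within $Cr$ of both $0$ and $f(0)$. Hence $r\ge ch^s$. ∎

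### A.2 Proofs of Section 3

**Proof of Theorem 3.1.** Put $\omega=\rho/\gamma$. The definitions and hypotheses give
$$\omega\asymp\gamma^sT\to0,\qquad\rho T=o(\omega),\qquad N\gamma^{2s+d}=N_\rho^{1+o(1)},$$
$$\Delta=\frac{dL\gamma^s}{d+s}+\frac{d\sigma\omega}T=\frac{d(1+s)}{d+s}L\gamma^s. \tag{11}$$

*Upper bound.* Let $\tau=(1-\xi)\sigma T$, $\mathcal I=\{i:|\hat x_i|\le\gamma+\rho\}$ and $\mathcal I_1=\{i:|\hat x_i|\le\gamma-\rho\}$. Define
$$v_i(\beta)=(|\hat y_i-\beta|+\rho_i-\tau)_+,\qquad\rho_i=\rho-(|\hat x_i|-\gamma)_+\in[0,\rho]\qquad(i\in\mathcal I).$$
By [1, Theorem 2.3 and its proof], the supremum in (2) is the convex function
$$F(\beta)=\max_{\mathcal I_1\subseteq\mathcal J\subseteq\mathcal I,\ \mathcal J\ne\emptyset}\ \frac1{|\mathcal J|}\sum_{i\in\mathcal J}v_i(\beta).$$
A maximizing $\mathcal J$ contains every $i\in\mathcal I$ with $v_i(\beta)>F(\beta)$, since adding such an index raises the average.

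Fix $\beta=f(0)+(1-\xi)^{-2}\Delta$. We show that $F$ has a positive subgradient at $\beta$ with probability tending to one, uniformly in $f$ and the contamination. Together with the symmetric statement below $f(0)$, this proves the upper bound.

Let $n=N\mathbb P(|X|\le\gamma)$ and $t=\mathbb P(\varepsilon>\tau)=N_\rho^{-(1-\xi)^2+o(1)}$. Then $nt\omega^2\to\infty$ and $tT^2\to0$. Also,
$$\sum_{i\in\mathcal I}v_i(\beta)\le\sum_{|X_i|\le\gamma+2\rho}\big(|\varepsilon_i|+O(\gamma^s)-\tau\big)_+,$$
and the right side has mean $O(nt)$. With probability tending to one, therefore, $|\mathcal I_1|\ge n/2$ and $F(\beta)\le T^{-2}$.

Define two counts from the clean sample:
$$V_-=\#\{i:|X_i|\le\gamma+2\rho,\ Y_i>\beta+\tau-2\rho\},$$
$$V_+=\#\big\{i:|X_i|\le\gamma,\ Y_i<\beta-\tau-\rho-T^{-2}\mathbf 1\{|X_i|>\gamma-2\rho\}\big\}.$$
Every index counted by $V_+$ lies in the maximizing $\mathcal J$ and has $v_i'(\beta)=1$. Every index of $\mathcal I$ with $v_i'(\beta)=-1$ is counted by $V_-$. All other $v_i$ have a nonnegative subgradient. So $F$ has a subgradient of at least $(V_+-V_-)/|\mathcal J|$.

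Uniformly for $z=O(\gamma^s)$, we have $\mathbb P(\varepsilon>\tau+z)=t(1-\tau z/\sigma^2+o(\omega))$. Let $\bar f$ be the average of $f$ over $\mathcal N_\gamma(0)$, and put $\theta=\tau(\beta-\bar f)/\sigma^2$. Then
$$\mathbb EV_-=nt\,(1+2d\omega-\theta+o(\omega)),\qquad\mathbb EV_+=nt\,(1+\theta+o(\omega)).$$
In the second formula, the term $T^{-2}$ changes tail probabilities by a factor $1+o(1)$, and only on a shell of relative volume $O(\omega)$.

Since $\bar f\le f(0)+dL\gamma^s/(d+s)$, (11) gives $\theta\ge d\omega/(1-\xi)$. Thus $\mathbb E(V_+-V_-)\ge\xi nt\omega$ for large $N$. Both counts have variance $O(nt)$, and $nt\omega^2\to\infty$. Chebyshev's inequality completes the upper bound.

*Lower bound.* Fix $\xi>0$. The function $\varphi_0(x)=\big(\frac{d(1+s)}{d+s}-|x|^s\big)_+$ has $s$-Hölder constant $1$. It is the divergence of a radial Lipschitz field $H_0$. On the support of $\varphi_0$,
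$$|H_0(x)|=\frac{(1+s)|x|-|x|^{1+s}}{d+s}\le\frac s{d+s},$$
and beyond it $|H_0|$ is nonincreasing in $|x|$.

Mollify $H_0$ at a small scale and multiply it by a smooth cutoff of large scale $M$. The cutoff adds to the divergence a term whose supremum and Lipschitz constant are $O(1/M)$. We obtain a smooth compactly supported field $H$ with $|H|\le s/(d+s)$. Its divergence $\varphi$ has Hölder constant at most $1+\xi$, and $\varphi(0)\ge\varphi_0(0)/(1+\xi)$.

For $M'$ large, $\varphi-\varphi(\cdot-M'\mathbf e_1)$ also has Hölder constant at most $1+\xi$, and the two copies of $H$ have disjoint supports. Put
$$f(x)=\frac{L\gamma^s}{(1+\xi)^2}\Big(\varphi\Big(\frac x\gamma\Big)-\varphi\Big(\frac x\gamma-M'\mathbf e_1\Big)\Big).$$
For large $N$ we have $\pm f\in\mathcal F$ and $f(0)\ge(1+\xi)^{-3}\Delta$. By the choice of $\gamma$, $f$ is the divergence of a field of norm at most $(1+\xi)^{-2}\sigma\rho/T$.

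Under $\pm f$, the clean density is $2^{-d}g(y)\pi_\pm(x)$, where $\pi_\pm=\exp(\pm fy/\sigma^2-f^2/(2\sigma^2))$. Fix $y$ with $|y|\le(1+\xi)\sigma T$. Then $\pi_\pm=1+O(\omega)$ and
$$\pi_+-\pi_-=2fy/\sigma^2+E,$$
where $E=O(\omega^2)$ is an odd function of $f(x)$. Hence $E$ integrates to zero along each line parallel to $\mathbf e_1$. Its primitive in that direction is compactly supported and has size $O(\gamma\omega^2)=o(\rho)$.

It follows that $\pi_+-\pi_-=\operatorname{div}\Theta$ for a smooth field $\Theta$, supported inside the cube, with $|\Theta|\le2\rho/(1+\xi)+o(\rho)$. The densities $\pi_z=(1-z)\pi_++z\pi_-$, $z\in[0,1]$, solve the continuity equation with velocity $\Theta/\pi_z$. This velocity has norm at most $2\rho$ for large $N$. Following its flow to $z=1/2$ from either end moves each covariate by at most $\rho$ and produces the same density.

Leave the observations with $|y|>(1+\xi)\sigma T$ untouched. By the Cauchy–Schwarz inequality, $N$ times the squared Hellinger distance between the two observed laws is at most
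$$O(N\gamma^{d+2s})\sup_{|z|\le\|f\|_\infty}\int_{|y|>(1+\xi)\sigma T}(y-z)^2g(y-z)\,dy=N_\rho^{1-(1+\xi)^2+o(1)}\to0.$$
Thus $R(N,\rho)\ge f(0)\ge(1+\xi)^{-3}\Delta$ for large $N$. Let $\xi\to0$. ∎

**Proof of Theorem 3.2.** We first check that the clean sample is balanced around $q_f$. For a closed ball $O$ and $b\in\mathbb R$, put $n^\pm=\#\{i:X_i\in O,\ \pm\varepsilon_i>b\}$. Given all $X_i$ and $|\varepsilon_i|$, the difference $n^+-n^-$ is a sum of at most $n^++n^-$ independent signs, over an index set fixed by the conditioning.

Balls have VC dimension $d+1$, so at most $(N+1)^{d+2}$ index sets arise. By Hoeffding's inequality, $|\sqrt{n^+}-\sqrt{n^-}|\le\sqrt{2\lambda}$ for all $O$ and $b$, with probability at least $1-\alpha/2$. Since $|f-q_f|\le\beta_O$ at sample points in $O$, the clean sample is balanced on this event.

On this event the projection moves the observed data no farther than the adversary did. Off the event, replace the projected data by the clean data for the purpose of the analysis. The resulting data $(x_i,y_i)$ form a $2\rho$-contamination.

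Let $h=2Mh_\Lambda$ with $M$ large. Since the error is always at most $2L$, we may assume $h\le1$. Compute $\Gamma$ with budget $M^{s\wedge1}\rho$. By (5) and symmetry, $h^d\mathbb E\Gamma(w_+(\varepsilon))\ge M^d\Lambda/2$. On the other hand,
$$\mathbb E\Gamma(w_+(\varepsilon))\le1+\int_1^N\mathbb P\big(\Gamma(w_+(\varepsilon))\ge z\big)\,dz\le1+\log N\cdot\sup_{v\ge\delta}\Gamma(v)t_v.$$
So for some $v\ge\delta$, the point mass of size $\Gamma(v)$ at $v$ has $S\ge M^d\log(eN)/8$. Use this measure with $m_v=0$, so that $0\le\psi\le N\delta/v$.

Compute $Z_j$ on the data $(x_i,y_i)$, and put $Z_j^-(q)=N^{-1}\sum_iK_j(x_i)\psi(q(x_i)-y_i)$. Apply Lemma A.3 with budget $2\rho$ and $\eta=2M^{-(s\wedge1)}$, both to these data and to their reflection $y\mapsto-y$. For $M$ large, with probability at least $1-\alpha/2$, for all $j$,
$$Z_j(q_f+\delta)\vee Z_j^-(q_f-\delta)\le E_j,\qquad Z_j(q_f-2\delta)\wedge Z_j^-(q_f+2\delta)\ge E_j+c_1S/3,$$
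where $E_j=e_j^0+c_1S/3\le CSv/\delta$. Work on the intersection of the two events.

The kernel $K_j$ is an average of indicators of balls $O\subset U$, each with $\beta_O\le\delta$. The ramp $r_v$ is an average of indicators of half-lines. Averaging the balance inequalities by the triangle inequality in $L^2$ gives
$$\sqrt{Z_j(\hat q+\delta)}\le\sqrt{Z_j^-(\hat q+\delta)}+\sqrt{2\lambda\delta/v}.$$
Suppose $\hat q\le q_f-3\delta$ on the support of $K_j$. By monotonicity,
$$\sqrt{E_j+c_1S/3}\le\sqrt{E_j}+\sqrt{2\lambda\delta/v}.$$
Squaring gives $S\le C(\sqrt{S\lambda}+\lambda)$, hence $S\le C\log(eN)$. This is false for $M$ large. The case $\hat q\ge q_f+3\delta$ is symmetric. Lemma A.2 now gives $|\hat q(0)-f(0)|\le6\delta\le Ch_\Lambda^s$. ∎

## References

[1] V. A. Nguyen, F. Zhang, J. Blanchet, E. Delage and Y. Ye. Distributionally robust local non-parametric conditional estimation. *NeurIPS*, 2020. arXiv:2010.05373.

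[2] P. Chao and E. Dobriban. Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.

[3] B. Zhu, J. Jiao and J. Steinhardt. Generalized resilience and robust statistics. *Ann. Statist.*, 2022.

[4] Z. Liu and P.-L. Loh. Robust W-GAN-based estimation under Wasserstein contamination. *Information and Inference*, 2023.

[5] D. Donoho and R. Liu. The "automatic" robustness of minimum distance functionals. *Ann. Statist.*, 1988.

[6] J. Blanchet, M. Larsson, J. Park and J. Wiesel. Bounding adapted Wasserstein metrics. arXiv:2407.21492.

[7] J. Peng and Y. Yang. Minimax rates of convergence for nonparametric regression under adversarial attacks. arXiv:2410.09402.

[8] P. Zhao and Z. Wan. Robust nonparametric regression under poisoning attack. arXiv:2305.16771.

[9] Y. Li and M. Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

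[10] T. Ma, K. A. Verchand, T. B. Berrett, T. Wang and R. J. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704.

[11] K. A. Verchand, A. Pensia, S. Haque and R. Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

[12] M. Jirak, A. Meister and M. Reiß. Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.*, 2014.

[13] Q. Wang and C. Gao. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

[14] S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

[15] J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, 1965.

[16] V. Vapnik. *The Nature of Statistical Learning Theory*. Springer, 1995.
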